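# Sinkhorn divergence gradient flow: collapse and failure of global convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sinkhorn divergence is a standard loss for comparing probability measures. Its Wasserstein gradient flow moves particles by the difference between a doubly stochastic cross-attention layer and a doubly stochastic self-attention layer. Carlier, Chizat and Laborde asked whether this flow converges to its target. Singular sources are a known obstruction, while convergence has been proved between nondegenerate Gaussians. In this paper, we show that the answer is negative even for smooth positive densities. In every dimension $d\ge2$ and for every regularization $\varepsilon>0$, an open and dense set of targets has spurious local minimizers, and nearby sources collapse into clusters exponentially fast. The construction expands the Sinkhorn kernel at small logits up to order eight. We also show that spurious local minimizers do not exist on the line. Moreover, in every dimension, a source with finite entropy comes within Wasserstein distance $\sqrt{d\varepsilon}$ of the target on time average, and the order $\sqrt\varepsilon$ is optimal.

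## 1 Introduction

Entropic optimal transport is widely used because it can be computed by matrix scaling (Sinkhorn, 1964; Cuturi, 2013). Its cost is not minimized when the two measures coincide, and removing this bias gives the Sinkhorn divergence (Genevay et al., 2018). Feydy et al. (2019) prove that this divergence is positive definite and convex in each measure. In their experiments, particles following its gradient are carried onto the target.

Convexity with respect to mixtures does not explain this behavior, since particles move by displacement. Carlier et al. (2024) prove that the Wasserstein gradient flow is well posed, and in their Section 4.2 they leave its convergence to the target open. Some assumption on the source is needed, because the flow never splits an atom. Hardion & Lacombe (2026) give a first answer for Gaussian measures: the flow converges if the source covariance is nonsingular, and it may fail to converge otherwise. To our knowledge, the question has remained open for general sources with a density. The corresponding question for kernel discrepancies is studied by Arbel et al. (2019) and Boufadène & Vialard (2025).

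Sinkhorn normalization also defines an attention mechanism (Sander et al., 2022; Castin et al., 2025). Lapenna et al. (2026) analyze its rank collapse by combining two observations. The Sinkhorn operator ignores row and column shifts of the logits, so only the centered positions of the tokens matter. When these are small, the operator can be replaced by its Taylor expansion, and the attention layer becomes a polynomial map.

In this paper, we apply these two observations to the gradient flow. Shift-invariance lets us choose the scaling weights first and recover the target afterwards. The expansion then turns the existence of stable collapsed states into a question about local maxima of polynomials, whose answer depends on the dimension. We obtain three results:

1. For $d\ge2$, global convergence fails for an open and dense set of targets. The failure is stable under perturbation, so it occurs for smooth positive densities and for point clouds of equal size.
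2. For $d=1$, there is no spurious local minimizer, and the target is the only possible limit of a flow with an atomless source.
3. For every $d$ and every source with finite entropy, the time-averaged squared Wasserstein error up to time $T$ is at most $d\varepsilon+O(1/T)$.

## 2 Preliminaries

We recall the Sinkhorn divergence, its scaling weights and its gradient flow. Let $\mathcal P_2$ be the set of probability measures on $\mathbb R^d$ with finite second moment $M_2$, and let $W_p$ be the Wasserstein distances. We fix a closed ball $B$. The space $\mathcal P(B)$ of probability measures on $B$ carries the weak topology, which is metrized by $W_1$. Set
$$
\mathrm{OT}(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\int\tfrac12|x-y|^2\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,|\,\mu\otimes\nu),
$$
where $\Pi(\mu,\nu)$ is the set of couplings. The *Sinkhorn divergence* is
$$
S(\mu,\nu):=\mathrm{OT}(\mu,\nu)-\tfrac12\mathrm{OT}(\mu,\mu)-\tfrac12\mathrm{OT}(\nu,\nu).
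$$
The dilation $x\mapsto x/\sqrt\varepsilon$ reduces all our statements to $\varepsilon=1$. We assume this value except in the statements of the main results. We use three standard facts.

**(F1) Scaling** (see Nutz, 2021). For a positive measure $b$, let $\psi_b(x):=\int e^{x\cdot y}\,b(dy)$. For $\mu,\nu\in\mathcal P_2$, the optimal plan is the unique coupling of the form
$$
\pi(dx,dy)=\frac{e^{x\cdot y}}{\psi_b(x)}\,\mu(dx)\,b(dy).\tag{1}
$$
Here shift-invariance has absorbed the terms $|x|^2/2$ and $|y|^2/2$ of the cost. The measure $b=b_{\mu\nu}$ is equivalent to $\nu$ and is unique up to a constant factor.

We write $\psi_{\mu\nu}$ for the corresponding function. It is finite and real analytic on $\mathbb R^d$ if $\nu$ is compactly supported or $\nu=\mu$ (see Appendix A). If $(X,Y)\sim\pi$, then
$$
T_{\mu\nu}(x):=\nabla\log\psi_{\mu\nu}(x)=\mathbb E[Y\mid X=x],\qquad \nabla T_{\mu\nu}(x)=\mathrm{Cov}(Y\mid X=x).
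$$
We define the *potential*, up to an additive constant, and the *velocity* by
$$
\phi_{\mu,\nu}:=\log\frac{\psi_{\mu\nu}}{\psi_{\mu\mu}},\qquad v_{\mu,\nu}:=\nabla\phi_{\mu,\nu}=T_{\mu\nu}-T_{\mu\mu}.
$$

**(F2) Convexity** (Feydy et al., 2019). On measures supported in a fixed compact set, $S$ is weakly continuous, nonnegative, and zero only on the diagonal. It is convex in $\mu$ with first variation $-\phi_{\mu,\nu}$, so that
$$
S(\mu',\nu)\ge S(\mu,\nu)-\int\phi_{\mu,\nu}\,d(\mu'-\mu).\tag{2}
$$

**(F3) Smoothness** (Carlier et al., 2024). On bounded sets, $T_{\mu\nu}$ is Lipschitz in the measures for $W_2$. If a compactly supported $\mu_t$ is transported by a smooth field $w_t$, then
$$
\frac d{dt}\mathrm{OT}(\mu_t,\nu)=\int(x-T_{\mu_t\nu})\cdot w_t\,d\mu_t,\qquad
\frac d{dt}\mathrm{OT}(\mu_t,\mu_t)=2\int(x-T_{\mu_t\mu_t})\cdot w_t\,d\mu_t.\tag{3}
$$

The *flow* with source $\mu_0\in\mathcal P(B)$ and target $\nu\in\mathcal P(B)$ is the solution on $\mathbb R^d$ of
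$$
\partial_t\mu_t+\operatorname{div}(\mu_tv_t)=0,\qquad v_t:=v_{\mu_t,\nu}.
$$
The speed is at most the sum of the radii of the two supports, so the support of $\mu_t$ grows at most exponentially. By (F3), the flow exists for all times, is unique, and satisfies $\frac d{dt}S(\mu_t,\nu)=-\int|v_t|^2d\mu_t$.

We call $\mu$ *stationary* if $v_{\mu,\nu}=0$ on its support. Local minimizers of $S(\cdot,\nu)$ are understood for $W_\infty$, that is, with respect to small displacements of all particles, as in Balagué et al. (2013). A local minimizer is *spurious* if it differs from $\nu$. We address two questions:

1. Does $\mu_t$ converge to $\nu$ whenever the source has a density?
2. If it does not, how far from $\nu$ can it remain?

## 3 Main theoretical results

We state the results here, outline the arguments in Section 3.1, and give complete proofs in the appendices. We begin with the answer to the first question.

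**Theorem 1 (Generic failure of global convergence).** *Let $d\ge2$ and $\varepsilon>0$. There is an open and dense set $\mathcal O\subset\mathcal P(B)$ such that every $\nu_*\in\mathcal O$ admits a finitely supported $\mu_*\in\mathcal P(B)$, different from $\nu_*$, with the following properties.*

*(a) The measure $\mu_*$ is a strict local minimizer of $S(\cdot,\nu_*)$.*

*(b) There is $\eta>0$ such that, for all $\mu_0,\nu\in\mathcal P(B)$ with $W_1(\mu_0,\mu_*)<\eta$ and $W_1(\nu,\nu_*)<\eta$, the flow satisfies*
$$
\boxed{\ \inf_{t\ge0}W_1(\mu_t,\nu)\ge\tfrac13W_1(\mu_*,\nu_*)>0\ }
$$

*(c) There are $r,c>0$ such that, along these flows, two particles starting within distance $r$ of the same atom of $\mu_*$ are within distance $2re^{-ct}$ of each other at time $t$.*

Smooth densities that are strictly positive on $B$ are dense in $\mathcal P(B)$, so both $\mu_0$ and $\nu$ can be of this kind. Part (b) also applies, with probability tending to one, to the empirical measures of $n$ independent samples from each of these densities. No relation between $\varepsilon$ and the radius of $B$ is required.

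We next show that the restriction on the dimension is necessary.

**Theorem 2 (Dimension one).** *Let $d=1$, $\varepsilon>0$ and $\nu\in\mathcal P(B)$. Every stationary $\mu\in\mathcal P_2$ other than $\nu$ is finitely supported and has an atom $z$ with*
$$
\boxed{\ v_{\mu,\nu}'(z)>0\ }
$$
*Consequently, $\nu$ is the only compactly supported local minimizer of $S(\cdot,\nu)$. If the flow from an atomless source $\mu_0\in\mathcal P(B)$ converges weakly, its limit is $\nu$.*

Finally, we answer the second question. For a measure with density $\rho$, let $H(\mu):=\int\rho\log\rho$.

**Theorem 3 (Convergence up to the regularization scale).** *Let $d\ge1$, $\varepsilon>0$ and $\mu_0,\nu\in\mathcal P(B)$, where $\mu_0$ has a density with $H(\mu_0)<\infty$. There is $C=C(\mu_0,\nu,\varepsilon)$ such that, for all $T>0$,*
$$
\boxed{\ \frac1T\int_0^TW_2^2(\mu_t,\nu)\,dt\le d\varepsilon+\frac CT\ }
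$$

Dilating one example from Theorem 1 gives smooth sources and targets with $W_2^2(\mu_t,\nu)\ge c_d\,\varepsilon$ at all times, where $c_d>0$. Thus the order of the first term is optimal for $d\ge2$.

### 3.1 Proof Sketch

**Traps.** We call $(\mu,\nu)\in\mathcal P(B)^2$ a *trap* if $\mu$ is finitely supported in the interior of $B$ and each of its atoms is a nondegenerate local maximum of $\phi_{\mu,\nu}$. This forces $\mu\ne\nu$, since $\phi_{\mu,\mu}$ is constant. Inequality (2) shows that $\mu$ is then a strict local minimizer, and it also controls nearby flows. The main task is to construct a trap.

**The expansion at small logits.** For two small clouds of $n$ points, the approximation of Lapenna et al. (2026) reads
$$
\mathrm{Sinkhorn}(A)\approx\tfrac1n\mathbf 1\mathbf 1^\top+\tfrac1nUAU,\qquad U=I-\tfrac1n\mathbf 1\mathbf 1^\top.
$$
In terms of means and covariances, it gives $v_{\mu,\nu}(x)\approx\bar y-\bar x+(\Sigma_\nu-\Sigma_\mu)(x-\bar x)$. At this order the potential is quadratic, which is not enough for a trap.

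Carrying the expansion to order $D$ gives a polynomial potential of degree $D$. Its coefficients are governed by the moments of $b_{\mu\nu}-b_{\mu\mu}$. This is related to the flat limit of kernel interpolation (Driscoll & Fornberg, 2002). By (F1), any positive measure $b$ on $B$ equals $b_{\mu\nu}$ for some target, namely the second marginal of (1). We may therefore perturb the weights and positions of the atoms of $b_{\mu\mu}$ freely.

These perturbations control all moments up to order $D$ if no nonzero polynomial of degree at most $D$ vanishes together with its gradient on the support. We need this property on a set of local maxima of a polynomial of the same degree. Let $\mathrm{Pol}_8$ be the space of polynomials on $\mathbb R^d$ of degree at most eight.

**Lemma 1.** *For $d\ge2$, there are $p\in\mathrm{Pol}_8$ and a set $Z$ of $4^d$ points such that:*

*(i) every point of $Z$ is a nondegenerate local maximum of $p$;*

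*(ii) if $P\in\mathrm{Pol}_8$ satisfies $P=0$ and $\nabla P=0$ on $Z$, then $P=0$.*

The maxima must have different heights, since otherwise $p$ minus a constant would contradict (ii). We prove the lemma in Appendix B. In Appendix C, we place a small copy of $Z$ at each atom of an arbitrary finitely supported measure and obtain the following result.

**Proposition 1.** *Let $d\ge2$ and $\lambda\in\mathcal P(B)$. Every neighborhood of $(\lambda,\lambda)$ contains a trap.*

**The positive results.** On the line, total positivity prevents a trap: if $\mu$ has $k$ atoms, the potential cannot have $k$ peaks. For Theorem 3, we use that $\operatorname{div}v_t$ is a difference of conditional variances. A flow that stayed far from its target would expand volume indefinitely, which its bounded second moment forbids. Both arguments are in Appendix D.

## 4 Limitations

Two questions are left open.

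1. **Prescribed sources and targets.** Theorem 1 gives an open set of bad sources for each target in an open and dense set. It does not decide convergence from a prescribed source, such as the uniform measure, and the neighborhoods it provides are small.
2. **Existence of the limit on the line.** Theorem 2 identifies the limit when there is one. We have not excluded a flow that drifts forever along a continuum of unstable stationary measures.

## 5 Conclusion

The gradient flow of the Sinkhorn divergence is not globally convergent in any dimension $d\ge2$, even between smooth positive densities. The obstruction is a stable collapse into clusters, which appears when the expansion used to study attention rank decay is carried to higher order. This obstruction is absent on the line. In every dimension, the time-averaged error from a source with finite entropy is confined to the scale $\sqrt\varepsilon$. It would be interesting to know which decreasing schedules for $\varepsilon$ restore exact convergence.

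## References

- N. Alon. Combinatorial Nullstellensatz. *Combinatorics, Probability and Computing*, 1999.
- S. Angenent. The zero set of a solution of a parabolic equation. *J. Reine Angew. Math.*, 1988.
- M. Arbel, A. Korba, A. Salim, A. Gretton. Maximum mean discrepancy gradient flow. *NeurIPS*, 2019.
- D. Balagué, J. A. Carrillo, T. Laurent, G. Raoul. Dimensionality of local minimizers of the interaction energy. *Arch. Ration. Mech. Anal.*, 2013.
- S. Boufadène, F.-X. Vialard. On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. *SIAM J. Math. Anal.*, 2025.
- G. Carlier, L. Chizat, M. Laborde. Displacement smoothness of entropic optimal transport. *ESAIM: COCV*, 2024.
- V. Castin, P. Ablin, J. A. Carrillo, G. Peyré. A unified perspective on the dynamics of deep Transformers. arXiv:2501.18322, 2025.
- M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS*, 2013.
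- T. A. Driscoll, B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.*, 2002.
- J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.
- A. Genevay, G. Peyré, M. Cuturi. Learning generative models with Sinkhorn divergences. *AISTATS*, 2018.
- T. N. T. Goodman, C. A. Micchelli. Corner cutting algorithms for the Bézier representation of free form curves. *Linear Algebra Appl.*, 1988.
- M. Hardion, T. Lacombe. The Wasserstein gradient flow of the Sinkhorn divergence between Gaussian distributions. arXiv preprint, 2026.
- M. Lapenna, R. Fioresi, B. Gharesifard. Sinkhorn doubly stochastic attention rank decay analysis. *TMLR*, 2026. arXiv:2604.07925.
- M. Nutz. *Introduction to Entropic Optimal Transport*. Lecture notes, Columbia University, 2021.
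- A. Pinkus. *Totally Positive Matrices*. Cambridge University Press, 2010.
- M. E. Sander, P. Ablin, M. Blondel, G. Peyré. Sinkformers: Transformers with doubly stochastic attention. *AISTATS*, 2022.
- R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.*, 1964.

# Appendices

## A Continuity of the velocity and moment bounds

A small part of the mass may leave $B$ during the flow. We therefore need continuity of the velocity without a uniform bound on the support of $\mu$.

Let $K(x):=e^{-|x|^2/2}$. By symmetry and (F1), the optimal plan from $\mu\in\mathcal P_2$ to itself has the form $K(x-y)\,a(dx)\,a(dy)$, where
$$
(K*a)\,a=\mu,\qquad \psi_{\mu\mu}(x)=e^{|x|^2/2}(K*a)(x).
$$
The plan has mass one, and $K(x-y)\ge e^{-2}$ when $x,y$ lie in a common unit ball. Hence
$$
a(B')\le e\quad\text{for every unit ball }B'.\tag{4}
$$
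In particular, $\psi_{\mu\mu}$ is finite and analytic everywhere.

**Lemma 2.** *Suppose that $\mu_n\to\mu$ weakly with $\mu_n,\mu\in\mathcal P_2$, and that $\nu_n\to\nu$ in $\mathcal P(B)$. Then $v_{\mu_n,\nu_n}\to v_{\mu,\nu}$ in $C^1_{\rm loc}(\mathbb R^d)$. When normalized to have mass one, $b_{\mu_n\nu_n}$ converges weakly to $b_{\mu\nu}$.*

*Proof.* Along a subsequence, the probability measures $b_{\mu_n\nu_n}$ converge to some $b\in\mathcal P(B)$. Then $\psi_{\mu_n\nu_n}\to\psi_b>0$ in $C^2_{\rm loc}$. The plans (1) converge vaguely to the plan built from $\mu$ and $b$. This limit has mass one, so the convergence is weak and its second marginal is $\nu$. By (F1), $b=b_{\mu\nu}$.

For the self-transport terms, (4) gives a vaguely convergent subsequence $a_n\to a$. By (4) and Gaussian decay, $K*a_n\to K*a$ in $C^2_{\rm loc}$. Thus $(K*a)a=\mu$. In particular $K*a>0$, and (F1) identifies $e^{|x|^2/2}K*a$ with $\psi_{\mu\mu}$. The limits do not depend on the subsequences, which proves the lemma. ∎

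**Lemma 3.** *If $\mu$ is compactly supported and $(X,X')$ follows its optimal self-transport plan, then $\mathbb E|X-X'|^2\le d$. Along the flow,*
$$
M_2(\mu_t)\le\max\{M_2(\mu_0),\,M_2(\nu)+d\}.
$$

*Proof.* The function $-\Delta K=(d-|x|^2)K$ has nonnegative Fourier transform. Therefore
$$
d-\mathbb E|X-X'|^2=\iint(-\Delta K)(x-y)\,a(dx)\,a(dy)\ge0.
$$
Now take $\mu=\mu_t$, and let $(X,Y)$ follow the optimal plan to $\nu$. Then
$$
\frac d{dt}M_2(\mu_t)=2\,\mathbb E[X\cdot Y]-2\,\mathbb E[X\cdot X']
\le M_2(\nu)-M_2(\mu_t)+\mathbb E|X-X'|^2,
$$
which gives the second claim. ∎

## B The polynomial of degree eight

*Proof of Lemma 1.* Let $\omega(t):=(t^2-1)(t^2-4)$ and $\Gamma:=\{\pm1,\pm2\}^d$. With indices taken modulo $d$, set
$$
p_\theta(x):=-\sum_{i=1}^d\omega(x_i)^2+2\theta h(x),\qquad h(x):=\sum_{i=1}^dx_ix_{i+1}^2.
$$
Each $z\in\Gamma$ is a nondegenerate maximum of $p_0$. By the implicit function theorem, it continues to a nondegenerate local maximum of $p_\theta$,
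$$
z(\theta)=z+\theta\dot z+O(\theta^2),\qquad \dot z_j=\frac{\partial_jh(z)}{\omega'(z_j)^2}.
$$
We show that $Z_\theta:=\{z(\theta):z\in\Gamma\}$ satisfies (ii) for all small $\theta\ne0$.

Suppose otherwise. Along a sequence $\theta\to0$, there are $P_\theta\in\mathrm{Pol}_8$ of norm one that vanish with their gradients on $Z_\theta$. For $z\in\Gamma$, Taylor expansion gives
$$
P_\theta(z)=O(\theta^2),\qquad\nabla P_\theta(z)=-\theta\,\nabla^2P_\theta(z)\,\dot z+O(\theta^2).\tag{5}
$$

We use division by the polynomials $\omega(x_i)$, as in Alon (1999). Call a polynomial *reduced* if its degree in each variable is at most three. Every function on $\Gamma$ is the restriction of exactly one reduced polynomial. The products $x^\alpha\prod_i\omega(x_i)^{\beta_i}$ with all $\alpha_i\le3$ have distinct leading monomials $x^{\alpha+4\beta}$. Those with $|\alpha|+4|\beta|\le8$ form a basis of $\mathrm{Pol}_8$. Hence
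$$
P_\theta=R_\theta+\sum_i\omega(x_i)\,g_{i,\theta}+\sum_{i,j}(A_\theta)_{ij}\,\omega(x_i)\,\omega(x_j),
$$
where $R_\theta$ and $g_{i,\theta}$ are reduced, $\deg g_{i,\theta}\le4$, and $A_\theta$ is a constant symmetric matrix.

The first relation in (5) gives $R_\theta=O(\theta^2)$. On $\Gamma$ we have $\partial_iP_\theta=\partial_iR_\theta+\omega'(z_i)g_{i,\theta}$, so the second gives $g_{i,\theta}=O(\theta)$. Along a subsequence, $g_{i,\theta}/\theta\to g_i$ and $A_\theta\to A$. We have $A\ne0$ because $P_\theta$ has norm one.

On $\Gamma$, $\partial_{ij}P_\theta(z)\to2A_{ij}\omega'(z_i)\omega'(z_j)$. Dividing the second relation in (5) by $\theta\,\omega'(z_i)$ and passing to the limit yields
$$
g_i(z)=-2\sum_jA_{ij}u_j(z),\qquad u_j(z):=\frac{z_{j+1}^2+2z_{j-1}z_j}{\omega'(z_j)},\qquad z\in\Gamma.\tag{6}
$$

By Lagrange's formula, the cubic that interpolates $1/\omega'$ at the four roots of $\omega$ has leading coefficient
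$$
c_0=\sum_{\omega(t)=0}\omega'(t)^{-2}>0.
$$
The function $z_{j-1}z_j/\omega'(z_j)$ is represented by $x_{j-1}$ times a polynomial of degree at most three in $x_j$. Since $d\ge2$, we have $j\pm1\ne j$, so the reduced polynomial representing $u_j$ is
$$
c_0\,x_j^3x_{j+1}^2+\text{terms of degree at most four}.
$$
The $d$ monomials $x_j^3x_{j+1}^2$ are distinct, and none occurs in $g_i$. Comparing their coefficients in (6) gives $A=0$, a contradiction. We conclude by taking $p=p_\theta$ and $Z=Z_\theta$ for a small $\theta\neq0$. ∎

## C Eighth-order approximation and construction of traps

*Proof of Proposition 1.* By density, we may assume that $\lambda=\sum_{j=1}^Jw_j\delta_{y_j}$, with $w_j>0$ and distinct points $y_j$ in the interior of $B$.

Take $p$ and $Z$ from Lemma 1. Choose disjoint closed balls $D_z$, centered at the points $z\in Z$, so small that two conditions hold. First, $\nabla^2p\prec0$ on each $D_z$. Second, property (ii) holds for every set with one point in each $D_z$. This is possible because (ii) is the injectivity of a linear map that depends continuously on the points.

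Let $D$ be a closed ball containing all the $D_z$. There is $\kappa>0$ such that every $f$ with $\|f-p\|_{C^2(D)}\le\kappa$ has exactly one critical point in each $D_z$. This point is a nondegenerate local maximum and depends continuously on $f$.

For $u=(u_{j,z})$ in the compact convex set $\mathcal U:=\prod_{j,z}D_z$ and a small $\sigma>0$, define
$$
\mu:=\sum_{j=1}^J\frac{w_j}{|Z|}\sum_{z\in Z}\delta_{y_j+\sigma u_{j,z}}.
$$
All objects constructed below are continuous in $u$, and all estimates are uniform in $u\in\mathcal U$.

**Step 1: expansion inside the clusters.** Let $V$ be the span of the functions $e^{\zeta\cdot x}$ and $x_ie^{\zeta\cdot x}$, for $\zeta\in\operatorname{supp}\mu$ and $1\le i\le d$.

Fix $j$. By (ii), the values and first derivatives at the points $(u_{j,z})_{z\in Z}$ span the dual of $\mathrm{Pol}_8$. For $|\alpha|\le8$, some linear combination $L_{j,\alpha}$ of these functionals therefore satisfies
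$$
L_{j,\alpha}f=\partial^\alpha f(0)\qquad\text{for all }f\in\mathrm{Pol}_8.
$$
We choose the coefficients of least Euclidean norm, which are continuous in $u$. Define
$$
e_{j,\alpha}(x):=\sigma^{-|\alpha|}L_{j,\alpha}\big[\xi\mapsto e^{x\cdot(y_j+\sigma\xi)}\big]\in V.
$$
Expanding $e^{\sigma x\cdot\xi}$ to order eight, with remainder $O(\sigma^9)$, gives
$$
e_{j,\alpha}(x)=x^\alpha e^{x\cdot y_j}+O(\sigma)\qquad\text{in }C^9(B).\tag{7}
$$

**Step 2: prescribing the Taylor polynomials.** Consider the square matrix with entries $\partial^\beta(x^\alpha e^{x\cdot y_j})|_{x=y_l}$, for $|\alpha|,|\beta|\le8$ and $1\le j,l\le J$. Since $e^{x\cdot y}=\sum_\gamma x^\gamma y^\gamma/\gamma!$, its quadratic form at a vector $(c_{j,\alpha})$ equals
$$
\sum_\gamma\frac{\Lambda(x^\gamma)^2}{\gamma!},\qquad\text{where }\Lambda f:=\sum_{j,\alpha}c_{j,\alpha}\,\partial^\alpha f(y_j).
$$
The functional $\Lambda$ vanishes on all polynomials only if $c=0$. The matrix is thus invertible.

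By (7), the corresponding matrix for the functions $e_{j,\alpha}$ has a uniformly bounded inverse when $\sigma$ is small. Hence there is a unique $g$ in their span whose Taylor polynomial of degree eight at each $y_j$ is $\sigma^8p((x-y_j)/\sigma)$. These polynomials have bounded coefficients as $\sigma\to0$, so $\|g\|_{C^9(B)}=O(1)$. Taylor's theorem gives
$$
\sigma^{-8}g(y_j+\sigma\xi)=p(\xi)+O(\sigma)\qquad\text{in }C^2(D).
$$

Normalize $b_{\mu\mu}=\sum_\zeta b_\zeta\delta_\zeta$ to have mass one, and write $\psi:=\psi_{\mu\mu}$. The weights $b_\zeta$ are positive, and they are continuous in $u$ by Lemma 2. Since $b_{\mu\mu}$ is supported in $B$, we have $\psi(y_j+\sigma\xi)/\psi(y_j)=1+O(\sigma)$ in $C^2(D)$. We now fix $\sigma$ so small that $\mu$ is as close to $\lambda$ as required and, for every $j$,
$$
\Big\|\frac{\psi(y_j)}{\sigma^8}\,\frac g\psi(y_j+\sigma\,\cdot)-p\Big\|_{C^2(D)}\le\frac\kappa2.\tag{8}
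$$

**Step 3: choosing the target.** Since $g\in V$, there are $s_\zeta\in\mathbb R$ and $t_\zeta\in\mathbb R^d$ with
$$
g(x)=\sum_\zeta b_\zeta\,(s_\zeta+t_\zeta\cdot x)\,e^{\zeta\cdot x}.
$$
These coefficients are bounded on $\mathcal U$ by compactness. For small $\tau>0$, the measure
$$
b^\tau:=\sum_\zeta b_\zeta\,(1+\tau s_\zeta)\,\delta_{\zeta+\tau t_\zeta}
$$
is positive and supported in $B$. It satisfies $\psi_{b^\tau}=\psi+\tau g+O(\tau^2)$ in $C^2(B)$, where the constants may now depend on the fixed $\sigma$.

Let $\nu$ be the second marginal of the plan (1) built from $\mu$ and $b^\tau$. By (F1), this plan is optimal between $\mu$ and $\nu$. Therefore
$$
\phi_{\mu,\nu}=\log\frac{\psi_{b^\tau}}\psi=\tau\,\frac g\psi+O(\tau^2)\qquad\text{in }C^2(B).
$$
Moreover, $\nu\to\mu$ as $\tau\to0$. By (8), we can fix $\tau$ so small that $\nu$ is as close to $\mu$ as required and each function
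$$
f_{j,u}(\xi):=\frac{\psi(y_j)}{\tau\sigma^8}\,\phi_{\mu,\nu}(y_j+\sigma\xi)
$$
is within $\kappa$ of $p$ in $C^2(D)$.

**Step 4: placing the atoms at the maxima.** Let $F(u)_{j,z}$ be the critical point of $f_{j,u}$ in $D_z$. The map $F:\mathcal U\to\mathcal U$ is continuous, so Brouwer's theorem gives a fixed point. For this $u$, every atom $y_j+\sigma u_{j,z}$ of $\mu$ is a nondegenerate local maximum of $\phi_{\mu,\nu}$. Thus $(\mu,\nu)$ is a trap. ∎

## D Proofs of the main theoretical results

### D.1 Failure of global convergence

*Proof of Theorem 1.* Let $\mathcal O$ be the set of targets that belong to a trap. It is dense by Proposition 1. Fix a trap $(\mu_*,\nu_*)$, with $\mu_*=\sum_im_i\delta_{z_i}$ and potential $\phi_*$. Choose $r,c>0$ so that the closed balls $B_i$ of radius $r$ about the $z_i$ are disjoint, lie in the interior of $B$, and satisfy $\nabla^2\phi_*\preceq-2cI$ on $B_i$. For $x\in B_i$,
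$$
\phi_*(z_i)-\phi_*(x)\ge c|x-z_i|^2,\qquad(x-z_i)\cdot\nabla\phi_*(x)\le-2c|x-z_i|^2.
$$
Consequently, every probability measure $\lambda$ with $\lambda(B_i)=m_i$ for all $i$ satisfies
$$
-\int\phi_*\,d(\lambda-\mu_*)\ge c\sum_i\int_{B_i}|x-z_i|^2\,d\lambda.\tag{9}
$$
This applies whenever $W_\infty(\lambda,\mu_*)\le r$. Together with (2), it proves (a).

By Lemma 2, there is $\gamma_0>0$ with the following property. If $\mu\in\mathcal P_2$ and $\nu\in\mathcal P(B)$ are within $W_1$-distance $\gamma_0$ of $\mu_*$ and $\nu_*$ respectively, then
$$
\nabla^2\phi_{\mu,\nu}\preceq-cI\ \text{ on }B_i,\qquad(x-z_i)\cdot v_{\mu,\nu}(x)<0\ \text{ on }\partial B_i.\tag{10}
$$

**Openness of $\mathcal O$.** Minimize $S(\sum_im_i\delta_{x_i},\nu)$ over $x_i\in B_i$. By (2) and (9), the unique minimizer for $\nu=\nu_*$ is $(z_i)$. By continuity of $S$, the minimizers tend to $(z_i)$ as $\nu\to\nu_*$, so they are interior for $\nu$ near $\nu_*$. By (3), the velocity vanishes at their atoms. By (10), these atoms are nondegenerate local maxima of the potential. Thus $\nu\in\mathcal O$.

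**Confinement of the flow.** Fix $0<\gamma\le\gamma_0$. We claim that $W_1(\mu_t,\mu_*)<\gamma$ for all $t$ whenever $(\mu_0,\nu)$ is close enough to $(\mu_*,\nu_*)$.

Suppose otherwise. There are $\mu_0^n\to\mu_*$ and $\nu_n\to\nu_*$ in $\mathcal P(B)$, and first times $t_n$ at which $\lambda_n:=\mu^n_{t_n}$ satisfies $W_1(\lambda_n,\mu_*)=\gamma$. Lemma 3 bounds the second moments of the $\lambda_n$. A subsequence therefore converges in $W_1$ to some $\lambda$ with $W_1(\lambda,\mu_*)=\gamma$.

For large $n$, (10) shows that no particle leaves $B_i$ before time $t_n$. Since $B_i$ is closed,
$$
\lambda(B_i)\ge\limsup_n\lambda_n(B_i)\ge\lim_n\mu_0^n(B_i)=m_i.
$$
The masses $m_i$ sum to one, so $\lambda(B_i)=m_i$ for every $i$. The divergence decreases along the flow, and (2) gives
$$
S(\mu_0^n,\nu_n)-S(\mu_*,\nu_n)\ge S(\lambda_n,\nu_n)-S(\mu_*,\nu_n)\ge-\int\phi_{\mu_*,\nu_n}\,d(\lambda_n-\mu_*).
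$$
The left side tends to zero. The functions $\phi_{\mu_*,\nu_n}$ are uniformly Lipschitz on $\mathbb R^d$, because their gradients are differences of two points of $B$. After adding constants, they converge locally uniformly to $\phi_*$. The right side therefore tends to $-\int\phi_*\,d(\lambda-\mu_*)$. By (9), $\lambda=\mu_*$, a contradiction.

To obtain (b), choose $\gamma$ and then $\eta$ smaller than both $\gamma_0$ and $\frac13W_1(\mu_*,\nu_*)$, and apply the triangle inequality. Along these flows, (10) holds at all times. Two trajectories starting in $B_i$ remain there and satisfy
$$
\frac d{dt}|x_t-x_t'|^2\le-2c\,|x_t-x_t'|^2.
$$
This proves (c). ∎

The confinement argument uses only the decrease of $S$, a bound on the second moment, and the motion near the balls $B_i$. It therefore also applies when the flow is posed in a compact convex domain containing $B$, with a no-flux boundary condition.

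### D.2 Dimension one

We first bound the number of peaks of a ratio of Laplace transforms. The argument is the corner-cutting method of Goodman & Micchelli (1988). We use two classical facts (see Pinkus, 2010). For increasing sequences $(\xi_i)$ and $(y_j)$, all minors of $(e^{\xi_iy_j})$ are positive. A square matrix whose minors are all positive is a product of invertible nonnegative bidiagonal matrices, each upper or lower triangular.

We say that a function or a sequence has *$k$ sign pairs* if it takes the strict signs $+,-,\dots,+,-$ at $2k$ increasing arguments.

**Lemma 4.** *Let $a$ be a positive measure on $\mathbb R$ supported on $k$ points. Let $b$ be a finite positive measure with compact support. Then $(\psi_b/\psi_a)'$ does not have $k$ sign pairs.*

*Proof.* Suppose that it does, and put $R:=\psi_b/\psi_a$. Strict signs survive small weak perturbations of $b$ within a compact set. We may thus assume that $b$ has positive weights $b_j$ on points $y_1<\dots<y_N$, where $N\ge4k$ and these points include the support of $a$. Write $a_j:=a(\{y_j\})$.

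Choose $\xi_1<\dots<\xi_N$ such that the successive differences of $R(\xi_i)$ have $k$ sign pairs. For this, take two close points near each of the $2k$ given arguments, and put the remaining points to their right. Define
$$
Q_{ij}:=\frac{(a_j+b_j)e^{\xi_iy_j}}{\psi_{a+b}(\xi_i)},\qquad c_j:=\frac{b_j}{a_j+b_j}.
$$
Then $Q$ is row-stochastic with positive minors, and $(Qc)_i=R(\xi_i)/(1+R(\xi_i))$. Writing $\Delta$ for successive differences, we see that $\Delta(Qc)$ has $k$ sign pairs.

Factor $Q=G_1\cdots G_m$ into invertible nonnegative bidiagonal matrices. The vectors $q_l:=G_{l+1}\cdots G_m\mathbf 1$ are positive, and $q_0=q_m=\mathbf 1$. Replacing $G_l$ by $\operatorname{diag}(q_{l-1})^{-1}G_l\operatorname{diag}(q_l)$ makes every factor row-stochastic and leaves the product unchanged.

An upper bidiagonal stochastic factor sends a sequence $f$ to $\tilde f_j=(1-t_j)f_j+t_jf_{j+1}$, with $t_j\in[0,1]$ and $t_N=0$. Hence
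$$
\Delta\tilde f_j=(1-t_j)\,\Delta f_j+t_{j+1}\,\Delta f_{j+1}.
$$
A strict sign of $\Delta\tilde f_j$ is shared by $\Delta f_j$ or $\Delta f_{j+1}$. Along an alternating subsequence, the indices selected in this way are nondecreasing. They are strictly increasing because consecutive signs differ. Thus, if $\Delta\tilde f$ has $k$ sign pairs, so does $\Delta f$. The same argument applies to lower bidiagonal factors.

It follows that $\Delta c$ has $k$ sign pairs. Since $c_j\le1$, the left endpoints of the $k$ rises and the right endpoint of the last fall give $k+1$ distinct indices with $c_j<1$. But $c_j<1$ holds only at the $k$ atoms of $a$, a contradiction. ∎

*Proof of Theorem 2.* Let $\mu\ne\nu$ be stationary. Write $a:=b_{\mu\mu}$, $b:=b_{\mu\nu}$ and $v:=v_{\mu,\nu}$, and choose $L$ with $B\subset[-L,L]$.

**Finite support.** On $\operatorname{supp}\mu$ we have $T_{\mu\mu}=T_{\mu\nu}\le L$. If the support were unbounded above, the nondecreasing function $T_{\mu\mu}$ would be at most $L$ everywhere. Then $\psi_a(x)\le\psi_a(0)e^{Lx}$ for $x\ge0$, which forces $\operatorname{supp}a\subset(-\infty,L]$. This is impossible because $a$ and $\mu$ are equivalent. By symmetry, the support is bounded.

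If $v\equiv0$, uniqueness of the Laplace transform makes $b$ proportional to $a$, and (1) gives $\nu=\mu$. Thus $v$ is a nonzero analytic function. It vanishes on $\operatorname{supp}\mu$, which therefore consists of finitely many points $z_1<\dots<z_k$.

**An unstable atom.** Suppose that $v'(z_i)\le0$ for every $i$. To handle multiple zeros, we split them by running a heat equation backwards, as in Sturm's theory (see Angenent, 1988). For $s\in\mathbb R$, set
$$
a_s:=e^{sy^2/2}a,\qquad b_s:=e^{sy^2/2}b,\qquad w(s,x):=\partial_x\frac{\psi_{b_s}(x)}{\psi_{a_s}(x)}.
$$
Both $\psi_{a_s}$ and $\psi_{b_s}$ solve $\partial_s\psi=\frac12\partial_x^2\psi$. With $\beta:=\partial_x\log\psi_{a_s}$, the analytic function $w$ therefore solves
$$
\partial_sw=\tfrac12\partial_x^2w+\beta\,\partial_xw+(\partial_x\beta)\,w.
$$

Fix $i$. Since $w(0,\cdot)=v\,\psi_b/\psi_a$, we can write $w(0,z_i+\xi)=C_i\xi^m+O(\xi^{m+1})$ with $C_i\ne0$. By our assumption, either $m\ge2$, or $m=1$ and $C_i<0$. All spatial derivatives of order less than $m$ vanish at $(0,z_i)$. The equation thus gives
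$$
\partial_s^j\partial_x^lw(0,z_i)=2^{-j}\partial_x^{2j+l}w(0,z_i)\qquad\text{whenever }2j+l\le m.
$$
By Taylor expansion, as $h\downarrow0$,
$$
h^{-m}w(-h^2,z_i+h\xi)\longrightarrow C_i\sum_{2j\le m}\frac{m!}{j!\,(m-2j)!}\Big(-\frac12\Big)^j\xi^{m-2j}=C_i\,\mathrm{He}_m(\xi).
$$
The Hermite polynomial $\mathrm{He}_m$ has $m$ simple real zeros. In both cases, the limit takes a positive value followed by a negative one. For small $h$, the function $w(-h^2,\cdot)$ therefore has one sign pair near each $z_i$, and $k$ sign pairs in total. This contradicts Lemma 4 applied to $a_{-h^2}$ and $b_{-h^2}$. Hence $v'(z)>0$ at some atom $z$.

**Local minimizers.** A compactly supported local minimizer $\mu$ is stationary, since otherwise a small displacement along $v_{\mu,\nu}$ decreases $S$ by (3). Suppose that $\mu\ne\nu$, and let $z$ be an atom with $v'(z)>0$ and mass $m_z$. Form $\mu^h$ by splitting it into two equal atoms at $z\pm h$. By Lemma 2, $\phi^h:=\phi_{\mu^h,\nu}$ is strictly convex on $[z-h,z+h]$ for small $h$. Inequality (2), based at $\mu^h$, gives
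$$
S(\mu,\nu)-S(\mu^h,\nu)\ge m_z\Big(\frac{\phi^h(z-h)+\phi^h(z+h)}2-\phi^h(z)\Big)>0.
$$
This contradicts local minimality.

**Limits of the flow.** Let $\mu_0$ be atomless, and suppose that $\mu_t\to\mu$ weakly. By Lemmas 3 and 2, $\mu\in\mathcal P_2$ and $v_t\to v:=v_{\mu,\nu}$ in $C^1_{\rm loc}$.

Let $q_t$ and $q$ be the quantile functions of $\mu_t$ and $\mu$. The flow maps are strictly increasing, so $q_t$ is strictly increasing and $\partial_tq_t(s)=v_t(q_t(s))$. At every continuity point $s$ of $q$, we have $q_t(s)\to q(s)$ and $\partial_tq_t(s)\to v(q(s))$. Hence $v(q(s))=0$, and $\mu$ is stationary.

If $\mu\ne\nu$, choose an atom $z$ with $v'(z)>0$. For large $t$, $v_t$ is increasing on a fixed neighborhood of $z$. Take $s<s'$ in the interior of the interval $q^{-1}(z)$. The positive gap $q_t(s')-q_t(s)$ is then eventually increasing, and yet it tends to zero. This contradiction gives $\mu=\nu$. ∎

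### D.3 Convergence up to the regularization scale

*Proof of Theorem 3.* At time $t$, let $(X,Y)$ and $(X,X')$ follow the optimal plans from $\mu_t$ to $\nu$ and to $\mu_t$. By (F1),
$$
\operatorname{div}v_t(x)=\operatorname{tr}\mathrm{Cov}(Y\mid X=x)-\operatorname{tr}\mathrm{Cov}(X'\mid X=x).
$$
Splitting each mean squared displacement into a conditional variance and a squared conditional mean gives
$$
\mathbb E|Y-X|^2-\mathbb E|X'-X|^2=\int\operatorname{div}v_t\,d\mu_t+\int|v_t|^2\,d\mu_t+2\int v_t\cdot(T_{\mu_t\mu_t}-x)\,d\mu_t.
$$
Each term on the right is a time derivative. By the change of variables formula for the flow maps, the first equals $-\frac d{dt}H(\mu_t)$. By (3), the second equals $-\frac d{dt}S(\mu_t,\nu)$ and the third equals $-\frac d{dt}\mathrm{OT}(\mu_t,\mu_t)$. Define
$$
\mathcal L(t):=H(\mu_t)+S(\mu_t,\nu)+\mathrm{OT}(\mu_t,\mu_t).
$$
Lemma 3 now yields
$$
W_2^2(\mu_t,\nu)\le\mathbb E|Y-X|^2\le d-\mathcal L'(t).\tag{11}
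$$

Both $S$ and $\mathrm{OT}$ are nonnegative. Nonnegativity of the relative entropy with respect to the standard Gaussian, together with Lemma 3, gives
$$
\mathcal L(t)\ge H(\mu_t)\ge-\tfrac d2\log(2\pi)-\tfrac12\max\{M_2(\mu_0),\,M_2(\nu)+d\}.
$$
Integrating (11) over $[0,T]$ proves the theorem for $\varepsilon=1$, with
$$
C=\mathcal L(0)+\tfrac d2\log(2\pi)+\tfrac12\max\{M_2(\mu_0),\,M_2(\nu)+d\}.
$$
Dilation by $\sqrt\varepsilon$ multiplies $W_2^2$ by $\varepsilon$ and leaves time unchanged, which gives the general case. ∎
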